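# A Short Proof of the Convergence Rate for Ranking and Selection with Input Data Collection

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the ranking and selection (R&S) problem in which one budget pays for both input data and simulation replications. The main theorem of Song and Kim (2025) shows that the estimated most probable best (MPB) is strongly consistent and gives the exact exponential rate at which its expected posterior preference tends to one. We give a short, self-contained proof under the same assumptions. Viewing the estimated MPB as the winner of a weighted vote, we show that its loss is within a factor of two of the weight cast against the optimum. The rate then follows from linearity of expectation and the strong law of large numbers. The proof needs no independence across solutions or input parameters, so it also covers common random numbers.

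**Key words:** Ranking and selection; Input uncertainty; Most probable best; Large deviations theory; Majority vote

## 1. Introduction

A simulation study can select the wrong system for two reasons: its input models are fitted to finitely many observations, and its performance estimates average finitely many replications. When observations and replications are paid for from one budget, dividing that budget well requires knowing how the two errors combine.

Song and Kim (2025) answer this question for Bayesian input models with finitely many candidate parameters. They estimate the optimum by the *most probable best* (MPB), the solution most likely to be optimal under the posterior. Their Theorem 2 assigns a cost to each parameter: a weighted Kullback-Leibler (KL) divergence from the truth, plus the exponent of the probability that simulation at that parameter rejects the true optimum. The smallest cost is the convergence rate. Their allocation program and sampling algorithms are built on this formula.

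The formula is a minimum over single parameters, but its original proof works with sets of parameters. With $B$ parameters, that proof expands the loss over the $2^{B-1}$ values of the estimated favorable set that contain the true parameter. It finds the rate of each term using independence across parameters and an auxiliary family of rate functions. Three further reductions then bring the minimum over sets back to a minimum over points. This paper shows that the expansion can be avoided altogether.

**Related Literature.** The MPB was introduced by Kim et al. (2021) and analyzed for a fixed posterior by Kim et al. (2024). Kim and Song (2022) study its consistency and posterior convergence rate as input data accumulate; see Russo (2020) for related posterior rates in best-arm identification. The closest work is Song and Kim (2025). We compare with its arXiv version, which contains the only proof of the joint rate that we know of.

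The tools we use are classical. Glynn and Juneja (2004) reduce a false selection to pairwise comparisons. Gao et al. (2019) and Cakmak et al. (2022) apply this reduction to averages of false selection probabilities with fixed weights in contextual R&S. Our factor of two comes from learning theory, where the risk of a weighted majority vote is known to be at most twice the average risk of its voters (Langford and Shawe-Taylor 2002; Masegosa et al. 2020, Theorem 1).

**Our contribution.** We observe that the majority-vote bound applies to Song and Kim's loss and that, for this loss, it has a matching lower bound. Up to a factor of two, the expected loss is therefore a sum of $B$ products, each a posterior mass times an ordinary selection probability. The rate can be read off this sum. The expansion over sets, the auxiliary rate functions, the three reductions and the independence assumption all disappear. The only probabilistic limit theorem we invoke is the strong law of large numbers.

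**Paper Organization.** Section 2 sets up the model. Section 3 recalls the rate when the means are known. Section 4 states the main theorem and the inequality behind our proof. Section 5 treats common random numbers and tie-breaking, and Section 6 concludes. All proofs are in the Electronic Companion below. The proof of the main theorem is Section EC.2, which depends on no other proof.

## 2. Problem Formulation

We keep the notation of Song and Kim (2025), as well as their numbering of assumptions and theorems.

There are $L$ independent data sources. Source $\ell$ produces i.i.d. observations $Z^\ell_1,Z^\ell_2,\ldots$ with density $f^\ell_{\theta_0^\ell}$ from a known parametric family. Its parameter has prior $\pi_0^\ell$ with support $\Theta^\ell$. The joint prior $\pi_0$ is the product of these priors, and the true parameter $\theta_0=(\theta_0^1,\ldots,\theta_0^L)$ lies in $\Theta=\prod_\ell\Theta^\ell$. With $m_\ell$ observations from source $\ell$, the posterior is

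$$
\mathrm P_{\pi_{\mathbf m}}(A)=\frac{\int_A\Lambda_{\mathbf m}\,d\mathrm P_{\pi_0}}{\int_\Theta\Lambda_{\mathbf m}\,d\mathrm P_{\pi_0}},
\qquad
\Lambda_{\mathbf m}(\theta):=\prod_{\ell=1}^L\prod_{j=1}^{m_\ell}\frac{f^\ell_{\theta^\ell}(Z_j^\ell)}{f^\ell_{\theta_0^\ell}(Z_j^\ell)}. \tag{1}
$$

There are $k\ge2$ solutions. Simulating Solution $i$ with inputs drawn under $\theta$ gives an output $Y_i(\theta)$ with finite mean $\eta_i(\theta)$. The parameter affects the output only through the input distributions. The target is $i_0:=\arg\min_i\eta_i(\theta_0)$.

The *favorable set* of Solution $i$ is $\Theta_i:=\{\theta\in\Theta:\eta_i(\theta)\le\min_{j\ne i}\eta_j(\theta)\}$, and its *posterior preference* is $\mathrm P_{\pi_{\mathbf m}}(\Theta_i)$. The MPB, $i^*(\pi_{\mathbf m})$, maximizes the posterior preference.

**Assumption 1.** The minimizer of $\eta_i(\theta)$ over $i$ is unique at $\theta_0$ and at $\pi_0$-almost every $\theta$.

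**Assumption 2.** Out of a total budget $T$, a replication costs one unit and an observation from source $\ell$ costs $c_\ell>0$ units.

As in the original theorem, the allocation is static, meaning that all sample sizes are deterministic functions of $T$.

## 3. Asymptotics of the Most Probable Best with Known Means

The next three assumptions concern the mean functions, the input models and the input sample sizes.

**Assumption 3.** Every $\eta_i$ is continuous on $\Theta$.

**Assumption 4.** For every $\ell$:

- (a) $\Theta^\ell$ is compact.
- (b) The likelihood is jointly measurable in the parameter and the data.
- (c) The functions $\log(f^\ell_{\theta^\ell}/f^\ell_{\theta_0^\ell})$, $\theta^\ell\in\Theta^\ell$, form a Glivenko-Cantelli class under $\theta_0^\ell$. That is, their sample averages almost surely converge uniformly to their means.
- (d) The divergence $\mathsf D^{\rm KL}(\theta_0^\ell\|\theta^\ell):=\mathrm E[\log(f^\ell_{\theta_0^\ell}/f^\ell_{\theta^\ell})(Z_1^\ell)]$ is a continuous real-valued function of $\theta^\ell$, and $\pi_0^\ell$ is bounded above and away from zero.

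**Assumption 5.** As $T\to\infty$, $c_\ell m_\ell/T\to\beta_\ell>0$ for every $\ell$, where $\sum_\ell\beta_\ell\le1$.

Define

$$
\mathcal I(\theta):=\sum_{\ell=1}^L\frac{\beta_\ell}{c_\ell}\,\mathsf D^{\rm KL}(\theta_0^\ell\|\theta^\ell).
$$

Then $\mathcal I\ge0$ and $\mathcal I(\theta_0)=0$. If $\mathcal I(\theta)=0$, then $\theta$ and $\theta_0$ give the same input distributions, and hence the same means. Therefore

$$
\mathcal I(\theta)>0\quad\text{unless } i_0 \text{ is the unique optimum at }\theta. \tag{2}
$$

**Theorem 1** (Song and Kim 2025). *Under Assumptions 1–5, almost surely $i^*(\pi_{\mathbf m})\to i_0$ and*

$$
\lim_{T\to\infty}-\frac1T\log\big(1-\mathrm P_{\pi_{\mathbf m}}(\Theta_{i^*(\pi_{\mathbf m})})\big)=\inf_{\theta\in\Theta_{i_0}^c}\mathcal I(\theta).
$$

The original proof of the main theorem relies on Theorem 1, whereas ours does not. For completeness, Section EC.1 proves Theorem 1 by a condensed form of the Laplace argument that Song and Kim use.

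## 4. Convergence Rate under Simulation Error

We now let the means be estimated by simulation.

**Assumption 6.** The set $\Theta$ has $B<\infty$ elements.

Label the elements $\theta_1,\ldots,\theta_B$; one of them is $\theta_0$. Each has positive prior mass, so by Assumption 1 the conditional optimum $i^b:=\arg\min_i\eta_i(\theta_b)$ is unique. The favorable sets thus partition $\Theta$.

Each pair $(i,\theta_b)$ has a sequence of i.i.d. replications $Y_{i1}(\theta_b),Y_{i2}(\theta_b),\ldots$, and the simulation as a whole is independent of the input data. We allow any dependence between the sequences of different pairs. Let $\mu_{i,T}(\theta_b)$ be the average of the first $N_{i,T}(\theta_b)$ replications.

**Assumption 7.** For every pair, $N_{i,T}(\theta_b)\to\infty$ and $N_{i,T}(\theta_b)/T\to\alpha_i(\theta_b)\ge0$, where $\sum_{i,b}\alpha_i(\theta_b)\le1$.

The estimated conditional optima, favorable sets and MPB are

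$$
i_T^b:=\arg\min_i\mu_{i,T}(\theta_b),\qquad
\Theta_{i,T}:=\{\theta_b:i_T^b=i\},\qquad
i_T^*:=\arg\max_i\mathrm P_{\pi_{\mathbf m}}(\Theta_{i,T}).
$$

Song and Kim treat $i_T^b$ as single-valued. If sample means tie, we choose among the minimizers uniformly at random; Section 5 discusses other rules. Ties between posterior preferences may be broken arbitrarily.

The expected loss to be analyzed is

$$
R_T:=1-\mathrm E\big[\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_T^*,T})\,1\{i_T^*=i^*(\pi_{\mathbf m})\}\,\big|\,\pi_{\mathbf m}\big],
$$

where the expectation is over the simulation with the posterior held fixed. Its rate is expressed through the pairwise exponents

$$
G_i(\theta_b):=\lim_{T\to\infty}-\frac1T\log\mathrm P\big(\mu_{i,T}(\theta_b)\le\mu_{i^b,T}(\theta_b)\big),\qquad i\ne i^b. \tag{3}
$$

As in the original statement, these limits are taken to exist. We need them only for $\theta_b\in\Theta_{i_0}$, and they may equal $0$ or $\infty$.

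**Theorem 2** (Song and Kim 2025). *Under Assumptions 1–7, almost surely $i_T^*\to i_0$ and*

$$
\lim_{T\to\infty}-\frac1T\log R_T=\min_{\theta_b\in\Theta}\Big\{\sum_{\ell=1}^L\frac{\beta_\ell}{c_\ell}\mathsf D^{\rm KL}(\theta_0^\ell\|\theta_b^\ell)+\min_{i\ne i_0}G_i(\theta_b)\,1\{\theta_b\in\Theta_{i_0}\}\Big\}, \tag{4}
$$

*where the second summand is zero for $\theta_b\notin\Theta_{i_0}$.*

To see where (4) comes from, regard each $\theta_b$ as a voter of weight $\pi_{\mathbf m}(\theta_b)$ who votes for $i_T^b$. The winner is $i_T^*$. The weight cast against $i_0$ is

$$
W_T:=\sum_{b=1}^B\pi_{\mathbf m}(\theta_b)\,1\{i_T^b\ne i_0\},
$$

and by linearity its expectation given the posterior is

$$
S_T:=\sum_{b=1}^B\pi_{\mathbf m}(\theta_b)\,\mathrm P(i_T^b\ne i_0). \tag{5}
$$

**Proposition 1.** *For every $T$: (a) if $W_T<1/2$, then $i_T^*=i_0$; (b) if $i^*(\pi_{\mathbf m})=i_0$, then*

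$$
S_T\le R_T\le 2S_T.
$$

The two summands in (4) are the rates of the two factors in (5). The minimum appears because a finite sum decays at the rate of its slowest term.

## 5. Extension to Common Random Numbers and Other Tie Rules

Song and Kim list the analysis of the rate under common random numbers as an open question. Since Section 4 allows dependence between pairs, formula (4) holds unchanged in that case, and only the values of the pairwise exponents are affected. For normal outputs, the setting of Fu et al. (2007), these exponents are explicit.

**Corollary 1.** *Let Assumptions 1–7 hold, and let the vectors $(Y_{ir}(\theta_b))_{i,b}$, $r\ge1$, be i.i.d. multivariate normal. At each $\theta_b\in\Theta_{i_0}$, suppose the outputs have standard deviations $\lambda_i>0$, and each $i\ne i_0$ has correlation $\rho_i<1$ with $i_0$. Then, suppressing the argument $\theta_b$, (4) holds with*

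$$
G_i=\frac{(\eta_i-\eta_{i_0})^2}{2\left(\dfrac{\lambda_i^2}{\alpha_i}+\dfrac{\lambda_{i_0}^2}{\alpha_{i_0}}-\dfrac{2\rho_i\lambda_i\lambda_{i_0}}{\max(\alpha_i,\alpha_{i_0})}\right)}
$$

*if $\alpha_i\alpha_{i_0}>0$, and $G_i=0$ otherwise.*

The tie rule is irrelevant when sample means tie with probability zero. For discrete outputs, some convention is necessary because (3) counts a tie as an error. For example, let $k=2$, and at every parameter let $Y_1$ and $Y_2$ be independent and uniform on $\{0,1\}$ and $\{1,2\}$, respectively. If ties always go to Solution 1, then $R_T=0$, although $G_2=(\alpha_1+\alpha_2)\log2$ is finite. The next result excludes this behavior for independent outputs that overlap.

**Proposition 2.** *Suppose that at each $\theta_b\in\Theta_{i_0}$ the solutions are simulated independently and $\mathrm P(Y_i(\theta_b)<Y_{i_0}(\theta_b))>0$ for all $i\ne i_0$. Then Theorem 2 holds under any tie rule for $i_T^b$ that does not use the input data.*

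## 6. Conclusion

Once the MPB equals the optimum, the expected loss of its estimator is within a factor of two of a posterior-weighted average of selection probabilities. This yields Song and Kim's rate formula directly and extends it to common random numbers.

Like the original theorem, our result concerns static allocations, and we do not revisit Song and Kim's sequential algorithms. The rate of the loss under adaptive sampling is a separate question. Even in classical R&S, convergence to the optimal static ratios need not give exponential decay of the error probability (Li and Wan 2026).

---

# Electronic Companion

For a nonnegative sequence, write $\operatorname{rate}(a_T):=\lim_{T\to\infty}-T^{-1}\log a_T$ when the limit exists in $(-\infty,\infty]$, with $\log0=-\infty$. Rates add under multiplication, and positive constants have rate zero. The maximum and the sum of $n$ sequences both have the smallest of the $n$ rates, because $\max\le\text{sum}\le n\cdot\max$.

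## EC.1. Proof of Theorem 1

Each KL divergence is continuous on a compact set, hence bounded. Assumptions 4(c) and 5 therefore give, almost surely,

$$
\epsilon_T:=\sup_{\theta\in\Theta}\big|T^{-1}\log\Lambda_{\mathbf m}(\theta)+\mathcal I(\theta)\big|\to0.
$$

Let $A$ be nonempty and open in $\Theta$, let $a:=\inf_A\mathcal I$, and let $\delta>0$. The set $A_\delta:=\{\theta\in A:\mathcal I(\theta)<a+\delta\}$ is nonempty and open in the support of the prior, so it has positive prior mass. Moreover,

$$
\mathrm P_{\pi_0}(A_\delta)\,e^{-T(a+\delta+\epsilon_T)}\le\int_A\Lambda_{\mathbf m}\,d\mathrm P_{\pi_0}\le e^{-T(a-\epsilon_T)}.
$$

Since $\delta$ is arbitrary, the integral has rate $a$. Apply this in (1) to $A=\Theta$, for which $a=0$, and to $A=\Theta_{i_0}^c$, which is open by Assumption 3. We obtain

$$
\operatorname{rate}\big(\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0}^c)\big)=\inf_{\Theta_{i_0}^c}\mathcal I, \tag{EC.1}
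$$

where both sides are $\infty$ if $\Theta_{i_0}^c$ is empty.

By (2), the continuous function $\mathcal I$ is positive on the compact set $\{\eta_{i_0}\ge\min_{j\ne i_0}\eta_j\}$, which contains $\Theta_{i_0}^c$. So the rate in (EC.1) is positive and $\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0})\to1$. The posterior preferences sum to one by Assumption 1, so $i^*(\pi_{\mathbf m})=i_0$ for all large $T$. Then (EC.1) is the claimed limit. ∎

## EC.2. Proofs of Statements in Section 4

### EC.2.1. Proof of Proposition 1

The sets $\Theta_{i,T}$ partition $\Theta$, and $\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0,T})=1-W_T$. If $W_T<1/2$, then $i_0$ holds more than half of the weight, which proves (a).

For (b), let $i^*(\pi_{\mathbf m})=i_0$. Then $R_T=\mathrm E[X_T\mid\pi_{\mathbf m}]$, where

$$
X_T=\begin{cases}W_T,& i_T^*=i_0,\\ 1,& i_T^*\ne i_0.\end{cases}
$$

In the second case, $1/2\le W_T\le1$ by (a). Hence $W_T\le X_T\le2W_T$ in both cases. Taking expectations given $\pi_{\mathbf m}$ proves (b). ∎

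### EC.2.2. Proof of Theorem 2

**Step 1 (posterior masses).** By the strong law of large numbers and $m_\ell/T\to\beta_\ell/c_\ell$, almost surely $\operatorname{rate}(\Lambda_{\mathbf m}(\theta_b))=\mathcal I(\theta_b)$ for every $b$. The denominator in (1) is $\sum_b\pi_0(\theta_b)\Lambda_{\mathbf m}(\theta_b)$, which therefore has rate $\min_b\mathcal I(\theta_b)=0$. Hence

$$
\operatorname{rate}\big(\pi_{\mathbf m}(\theta_b)\big)=\mathcal I(\theta_b). \tag{EC.2}
$$

By (2), this rate is positive for $\theta_b\notin\Theta_{i_0}$. So $\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0}^c)\to0$, and $i^*(\pi_{\mathbf m})=i_0$ for all large $T$.

**Step 2 (selection probabilities).** Every $N_{i,T}(\theta_b)$ tends to infinity, so by the strong law, almost surely $i_T^b=i^b$ for all $b$ and all large $T$. For $\theta_b\notin\Theta_{i_0}$, it follows that $\mathrm P(i_T^b\ne i_0)\to1$.

For $\theta_b\in\Theta_{i_0}$, put $q_{i,T}:=\mathrm P(\mu_{i,T}(\theta_b)\le\mu_{i_0,T}(\theta_b))$, which has rate $G_i(\theta_b)$ by (3). Solution $i_0$ is rejected only if some rival ties or beats it, and in that event it is rejected with probability at least $1/2$. Thus

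$$
\tfrac12\max_{i\ne i_0}q_{i,T}\le\mathrm P(i_T^b\ne i_0)\le\sum_{i\ne i_0}q_{i,T}.
$$

The two cases together give

$$
\operatorname{rate}\big(\mathrm P(i_T^b\ne i_0)\big)=\min_{i\ne i_0}G_i(\theta_b)\,1\{\theta_b\in\Theta_{i_0}\}. \tag{EC.3}
$$

**Step 3 (conclusion).** Almost surely, $W_T=\mathrm P_{\pi_{\mathbf m}}(\Theta_{i_0}^c)$ for all large $T$ by Step 2, and this tends to zero by Step 1. Proposition 1(a) gives $i_T^*\to i_0$.

By Step 1 and Proposition 1(b), almost surely $S_T\le R_T\le2S_T$ for all large $T$. By (5), the rate of $S_T$ is the minimum over $b$ of the sum of the rates (EC.2) and (EC.3). This is (4). ∎

## EC.3. Proofs of Statements in Section 5

In both proofs, fix $\theta_b\in\Theta_{i_0}$ and $i\ne i_0$, and suppress the argument $\theta_b$.

### EC.3.1. Proof of Corollary 1

It suffices to evaluate (3). The two sample means share $\min(N_{i,T},N_{i_0,T})$ replication indices. Their difference $\mu_{i,T}-\mu_{i_0,T}$ is therefore normal with mean $d:=\eta_i-\eta_{i_0}>0$ and variance

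$$
v_T=\frac{\lambda_i^2}{N_{i,T}}+\frac{\lambda_{i_0}^2}{N_{i_0,T}}-\frac{2\rho_i\lambda_i\lambda_{i_0}}{\max(N_{i,T},N_{i_0,T})}
\ \ge\ \big(1-\max(\rho_i,0)\big)\Big(\frac{\lambda_i^2}{N_{i,T}}+\frac{\lambda_{i_0}^2}{N_{i_0,T}}\Big),
$$

where the bound follows from the arithmetic-geometric mean inequality.

We have $v_T\to0$, and the standard normal distribution function satisfies $-\log\Phi(-x)\sim x^2/2$ as $x\to\infty$. Hence $G_i=\lim_T d^2/(2Tv_T)$. If $\alpha_i\alpha_{i_0}>0$, this is the stated expression. Otherwise the lower bound gives $Tv_T\to\infty$, so $G_i=0$. ∎

### EC.3.2. Proof of Proposition 2

The tie rule enters the proof of Theorem 2 only through the lower bound in Step 2. Under any rule, $\mathrm P(i_T^b\ne i_0)\ge s_{i,T}:=\mathrm P(\mu_{i,T}<\mu_{i_0,T})$. It therefore suffices to show that $s_{i,T}$ has the same rate as $q_{i,T}$.

Since $\mathrm P(Y_i<Y_{i_0})>0$, there is a rational $x$ with $\delta:=\min\{\mathrm P(Y_i<x),\mathrm P(Y_{i_0}>x)\}>0$. On the event $E:=\{\mu_{i,T}=\mu_{i_0,T}\}$, either $Y_{ir}\ge x$ for some $r\le N_{i,T}$, or $Y_{i_0r}\le x$ for some $r\le N_{i_0,T}$.

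Fix $r\le N_{i,T}$ and replace $Y_{ir}$ by an independent copy $Y'$. This leaves the joint law of the two samples unchanged. On $E\cap\{Y_{ir}\ge x\}\cap\{Y'<x\}$, the new sample mean of Solution $i$ is strictly below that of $i_0$. Hence $\delta\,\mathrm P(E,\,Y_{ir}\ge x)\le s_{i,T}$. In the same way, $\delta\,\mathrm P(E,\,Y_{i_0r}\le x)\le s_{i,T}$ for $r\le N_{i_0,T}$. A union bound gives

$$
s_{i,T}\le q_{i,T}=s_{i,T}+\mathrm P(E)\le\Big(1+\frac{N_{i,T}+N_{i_0,T}}{\delta}\Big)s_{i,T}.
$$

The factor on the right is $O(T)$, so the two rates agree. ∎
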